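# The Value of Commitment in Repeated Sales to Naive and Sophisticated Buyers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller without commitment power offers a non-durable good every period to one buyer with a persistent private value. The buyer is either naive, and takes any price below his value, or sophisticated, and anticipates future prices. Patel, Pountourakis and Taggart introduced this model and gave a revenue guarantee that vanishes as the players become patient. We determine the seller's equilibrium revenues in the patient limit, for every mix of the two types. We assume that values have densities bounded above and away from zero on $[\ell,1]$, with $\ell>0$. The set of perfect Bayesian equilibrium revenues converges to an interval. Its lower end is the total value of the naive buyers, and its upper end solves an explicit variational problem. Both ends are approached by pure, Markovian threshold equilibria.

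We then compare the best equilibrium with optimal commitment, in the same limit. If sophistication is independent of value and the log-value has a continuously differentiable, log-concave density, the two revenues are equal. For general densities, their worst-case ratio is $\Theta(\sqrt{\log(1/\ell)})$ under independence and $\Theta(\log(1/\ell))$ under arbitrary correlation.

## 1 Introduction

A seller who remembers a customer's purchases can use them to set later prices. Against a naive customer this works almost perfectly, since a short search finds his value and the seller then charges it forever. Against a sophisticated customer she cannot beat a fixed price, even with commitment.

When both kinds of customer are present, these two approaches conflict. Every discount meant for a low-value naive buyer is available to a sophisticated buyer who waits for it. A seller with commitment would therefore lower her price slowly. A seller without commitment is tempted, at every date, to give up on the sophisticated buyers and quickly find the values of the remaining naive ones.

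Patel, Pountourakis and Taggart (2025), henceforth PPT, asked how much revenue survives in this situation. For the infinite horizon, they construct an equilibrium for one three-point distribution. They also show that threshold equilibria with two additional properties earn a $\delta(1-\delta)$ fraction of the monopoly revenue from sophisticated buyers, where $\delta$ is the discount factor. This bound vanishes as $\delta\to1$. Their work leaves open which revenues are attainable for general distributions, and how far the best of them falls below commitment. We answer both questions for patient players.

### 1.1 Model and Contributions

We use the infinite-horizon game of PPT. The buyer is sophisticated with probability $\mu\in(0,1)$. Conditional on either type, his value has a density bounded above and away from zero on $[\ell,1]$, where $\ell>0$ may be arbitrarily small. We fix these primitives and let $\delta\to1$.

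**Results: Equilibrium Revenue.** Any pricing strategy gives the buyer a menu of discounted quantities and payments. The commitment revenue converges to the maximum of an explicit functional over all menus. Lack of commitment adds one constraint: at each date, the sophisticated buyers who are still waiting must pay enough to cover the remaining cost of keeping naive buyers waiting.

Theorem 1 shows that equilibrium revenues fill the interval from the total value of the naive buyers up to this constrained maximum. The upper bound covers all perfect Bayesian equilibria, including mixed and non-threshold ones. It is approached by a Markovian equilibrium in which the price falls gradually and a sophisticated buyer keeps the first price he accepts.

**Results: The Value of Commitment.** Theorem 2 shows that the constraint often costs nothing. Suppose sophistication is independent of value, and the value distribution is a truncated uniform, exponential, gamma, Weibull, lognormal or Pareto. Then for every $\mu$, the best equilibrium earns the full commitment revenue in the limit.

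For other distributions commitment can be very valuable. Theorem 3 shows that the worst-case ratio is $\Theta(\sqrt{\log(1/\ell)})$ under independence and $\Theta(\log(1/\ell))$ in general. So no equilibrium selection gives a universal constant approximation for patient players. The theorem also gives a long-horizon counterpart of PPT's two-period finding that naive buyers can hurt the seller. For a suitable distribution, an arbitrarily small naive fraction lowers her *best* equilibrium revenue by an arbitrarily large factor.

**Scope.** Our constructions use $\ell>0$. They satisfy the first of PPT's two properties (naive-justified prices) but need not satisfy the second (revenue above baseline). Section 5.3 discusses both points.

### 1.2 Related Work

Repeated sales without commitment were studied by Hart and Tirole (1988) and Schmidt (1993), and later by Devanur et al. (2019) and Immorlica et al. (2017). All buyers in those papers are sophisticated. We use the zero-price equilibrium of Devanur et al. as a continuation once the buyer has revealed his sophistication. They also show that a seller who *can commit* not to raise prices faces a durable-goods problem. Our equilibrium path has that form, with no such commitment.

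Sustaining a slowly falling price by the threat of a low-revenue continuation is the idea of Ausubel and Deneckere (1989), and using the worst equilibrium as the threat follows Abreu (1988). Our seller's threat point is positive and changes over time, because she can always exploit the naive buyers.

The closest work in method is Liu et al. (2019). They characterize profits in auctions with limited commitment through a commitment problem with a payoff floor at every date. Our constraint plays the role of their floor. In their game a sale ends play. Here play continues after a purchase, so the constraint has to be extracted from an arbitrary tree of histories (Lemma 3).

With commitment and only sophisticated buyers, a fixed price is optimal (Stokey 1979; Baron and Besanko 1984). Acquisti and Varian (2005) show in a two-period model that myopic buyers can make history-based pricing profitable. Kleinberg and Leighton (2003) study search against a naive buyer. The logarithms in our lower bounds arise much as in reputational wars of attrition (Abreu and Gul 2000), where a small mass of strategic types can sustain only a short delay.

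## 2 Notation and Preliminaries

**Game Description.** The buyer is sophisticated with probability $\mu$ and naive with probability $\varepsilon=1-\mu$. His value is drawn once, from $F^S$ or $F^N$ respectively. In period $t=1,2,\dots$ the seller posts $p_t\ge0$ and the buyer chooses $D_t\in\{0,1\}$. A naive buyer accepts exactly when $p_t$ is at most his value.

Let $\kappa=1-\delta$. The buyer's *quantity* and *payment* are
$$Q=\kappa\,\mathbb E\sum_t\delta^{t-1}D_t,\qquad M=\kappa\,\mathbb E\sum_t\delta^{t-1}p_tD_t .$$
A sophisticated buyer with value $v$ maximizes $vQ-M$. The seller maximizes the expected payment, which we call revenue.

**Assumption 1.** *$F^S$ and $F^N$ have densities $f^S,f^N$ on $[\ell,1]$, where $0<\ell<1$, and both are bounded above and away from zero.*

We maintain this assumption throughout. Write $\sigma=\mu F^S$ and $\nu=\varepsilon F^N$, viewed as measures, and set
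$$G(p)=\int_{w<p}w\,d\nu(w),\qquad m=G(1).$$
Thus $m$ is the total value of the naive buyers.

**Equilibrium.** A perfect Bayesian equilibrium (PBE) consists of measurable, possibly randomized strategies and a seller belief at every history. The seller and every sophisticated type optimize at every history. After any price, the belief is updated by Bayes' rule if the buyer's decision has positive probability, and is otherwise unrestricted.

A PBE is a *threshold* equilibrium if, after every history and price, sophisticated buyers accept exactly when their value is at least some threshold. It is *Markovian* if strategies depend on earlier periods only through the current belief. The *commitment revenue* is the supremum of revenue over seller strategies and buyer best responses.

**Naive Buyers.** When a belief is proportional to a restriction of the prior, we weight continuation revenue by prior mass. Let $\Phi(a,b)$ be the optimal revenue from naive buyers alone, with values in $[a,b)$. It is a uniform limit of continuous finite-horizon values, so it is continuous, and
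$$\Phi(a,b)=\max_{p\in[a,b]}\big\{\kappa p\,\nu[p,b)+\delta\Phi(p,b)+\delta\Phi(a,p)\big\}.$$
Let $\pi(a,b)$ be the smallest maximizer. Let $\eta=\kappa(1+\lceil\log_2(1/\kappa)\rceil)$, which tends to $0$ as $\delta\to1$. The following is proved in Appendix A.

**Lemma 1.** *(a) Some pricing strategy collects at least $w-\eta$ from every naive buyer of value $w$. Hence $0\le G(b)-G(a)-\Phi(a,b)\le\eta\,\nu[a,b)$.*

*(b) For $\delta$ close to $1$ there is $N=O(\log^2(1/\kappa))$, independent of $\mu$, with the following property. Starting from any interval $[a,b)$, a buyer who rejects every price of $\pi$ is offered $a$ within $N$ periods.*

### 2.1 Menus

A *menu* is a function $T(x)=\int_0^x\tau(y)\,dy$, where $\tau:(0,1]\to[0,1]$ is nondecreasing and left-continuous. It charges $T(x)$ for quantity $x$. Its average price $P(x)=T(x)/x$ is nondecreasing.

A menu can be read as a falling price path. When the remaining discounted time is $x$, the seller posts $P(x)$, and a buyer who accepts keeps that price. A sophisticated buyer accepts once $\tau(x)$ falls to his value, and a naive buyer accepts once $P(x)$ does. The sophisticated payment and the naive quantity are therefore
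$$M_T(v)=\int_0^1\tau(x)\,\mathbb 1[\tau(x)\le v]\,dx,\qquad y_T(w)=\int_0^1\mathbb 1[P(x)\le w]\,dx .$$
Define the *revenue* of $T$ and its *slack* at $x\in(0,1]$ by
$$\mathrm{Rev}(T)=\int M_T\,d\sigma+\int w\,y_T(w)\,d\nu=m+\int_0^1\Big(\tau(x)\,\sigma[\tau(x),1]-G(P(x))\Big)dx,\tag{1}$$
$$S_T(x)=\int_{v\le\tau(x)}M_T\,d\sigma-\int w\,(x-y_T(w))^+d\nu=\int_0^x\Big(\tau(y)\,\sigma[\tau(y),\tau(x)]-G(P(y))\Big)dy.\tag{2}$$
The second forms follow from Fubini's theorem. The slack is the revenue still to come from waiting sophisticated buyers, less the value still to be lost on waiting naive buyers. By the product rule,
$$dS_T(x)=T(x)\,d\sigma[0,\tau(x)]-G(P(x))\,dx.\tag{3}$$

**Definition 1.** *A menu is* credible *if $S_T(x)\ge0$ for all $x$. Let*
$$\mathrm{Com}=\max_T\mathrm{Rev}(T),\qquad \mathrm{Eq}=\max_{T\text{ credible}}\mathrm{Rev}(T).$$

The zero menu is credible, so $\mathrm{Eq}\ge m$. Both maxima exist by the following compactness property.

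By Helly's theorem, any sequence of menus has a subsequence whose slopes converge to the slope $\tau$ of some menu $T$ at every continuity point $x<1$ of $\tau$. Along it, $\mathrm{Rev}(T_n)\to\mathrm{Rev}(T)$, and $S_{T_n}(x)\to S_T(x)$ at those points. Since $S_T$ is left-continuous, $T$ is credible whenever $\inf_xS_{T_n}(x)\ge-o(1)$.

## 3 Warmup: Linear Demand

Let both value distributions be uniform on $[\ell,1]$. As $\ell\to0$, the functional (1) converges uniformly over menus to
$$\frac\varepsilon2+\int_0^1\Big(\mu\,\tau(1-\tau)-\frac\varepsilon2P^2\Big)dx .$$
This is concave in $\tau$, with first-order condition $\mu(1-2\tau(x))=\varepsilon\int_x^1P(y)\,dy/y$. Let $\alpha>0$ solve $\alpha(1+\alpha)=\varepsilon/(2\mu)$. The condition is satisfied by
$$\tau(x)=\frac{x^\alpha}2,\qquad P(x)=\frac{x^\alpha}{2(1+\alpha)}.$$
So a committed seller lowers her price geometrically, and sophisticated buyers wait until their value is $1+\alpha$ times the price. For this menu, (3) gives
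$$S_T'(x)=\mu T\tau'-\frac\varepsilon2P^2=\frac{x^{2\alpha}}{8(1+\alpha)^2}\big(2\mu\alpha(1+\alpha)-\varepsilon\big)=0 .$$
The commitment solution is exactly credible at every date. Theorems 1 and 2 below imply that the best equilibrium revenue, as $\delta\to1$ and then $\ell\to0$, tends to its value
$$\frac{1-\mu}2+\frac{\mu}{2+2\sqrt{(2-\mu)/\mu}} .$$
This runs from the full surplus $1/2$ at $\mu=0$ to the monopoly revenue $1/4$ at $\mu=1$.

## 4 Equilibrium Revenue: General Analysis

Section 4.1 bounds the revenue of every equilibrium. Section 4.2 constructs equilibria that match the bounds. Section 4.3 combines the two.

### 4.1 Basic Structural Results

Fix a seller strategy, and let $U(v)$ be the best utility available against it to a buyer of value $v\in[0,1]$. Then $U$ is convex, $U(0)=0$, and its slopes lie in $[0,1]$. The *induced menu* is $T(x)=\max_{v\in[0,1]}\{vx-U(v)\}$. By convex duality,
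$$U(v)=\max_x\{vx-T(x)\}=\int_0^1(v-\tau(x))^+dx.\tag{4}$$

**Lemma 2.** *Let $T$ be induced by a seller strategy. Almost every best-responding sophisticated type $v$ pays $M_T(v)$. Every naive type $w$ has quantity at most $y_T(w)$. Revenue is at most $\mathrm{Rev}(T)$.*

*Proof.* Any pair $(Q,M)$ available to the buyer satisfies $vQ-M\le U(v)$ for all $v$, so $M\ge T(Q)$. If the pair is optimal for $v$, then by (4) we have $M=T(Q)$ and $Q$ maximizes $vx-T(x)$. This maximizer is unique for all but countably many $v$, and then $M=M_T(v)$.

A naive type $w$ has $T(Q)\le M\le wQ$. Hence $Q\le y_T(w)$ and $M\le w\,y_T(w)$. ∎

The next lemma is the main step in the upper bound. An equilibrium need not resemble a falling price path, since the seller may randomize or raise prices, and the buyer may mix. The proof follows each naive buyer until he has separated from all high sophisticated types, and applies the seller's incentive constraint at that moment.

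**Lemma 3.** *The menu induced by any PBE satisfies $S_T(x)\ge-(\eta+\kappa)$ for all $x$.*

*Proof.* At a seller history $h$, let $\sigma_h$ and $\nu_h$ be the sophisticated and naive parts of the belief, here normalized to total mass one. Let $U_h(v)$ be the optimal continuation utility, $M_h(v)$ the sophisticated continuation payment, and $Q_h(w)$ the naive continuation quantity. Add a subscript $p$ to condition on the current price.

Fix $u>0$. Call $h$ *active* if $\sigma_h[u,1]>0$. For active $h$, let $u_h$ be the least point in the support of $\sigma_h$ restricted to $[u,1]$, and let $z_h$ be the left derivative of $U_h$ at $u_h$. For inactive $h$, let $z_h=1$. Define
$$d_h=\int w\,(z_h-Q_h(w))^+d\nu_h-\int_{v<u}M_h\,d\sigma_h .$$
We show that $d_h\le\eta+\kappa$ for every $h$.

Suppose $h$ is inactive. The seller's continuation revenue is at most $\int wQ_h\,d\nu_h+\int_{v<u}M_h\,d\sigma_h$. By Lemma 1(a) and sequential rationality, it is at least $\int w\,d\nu_h-\eta$. Hence $d_h\le\eta$.

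Suppose $h$ is active. Let $z_{h,p}$ be the left derivative of $U_{h,p}$ at $u_h$. Since $U_h=\mathbb E_pU_{h,p}$, we have $z_h=\mathbb E_pz_{h,p}$. Fix $p$ and a decision $D$ of positive probability, and let $h'$ be the resulting history. We claim that
$$z_{h,p}\le\kappa D+\delta z_{h'}+\kappa\,\mathbb 1[h'\text{ inactive}].\tag{5}$$

If $h'$ is inactive, this follows from $z_{h,p}\le1$. If $h'$ is active, Bayes' rule gives $u_{h'}\ge u_h$. The types for which $D$ is optimal form a closed set carrying $\sigma_{h'}$, so $D$ is optimal for $u_{h'}$. Thus the function $v\mapsto\kappa D(v-p)+\delta U_{h'}(v)$ lies below $U_{h,p}$ and touches it at $u_{h'}$. Its left derivative there, $\kappa D+\delta z_{h'}$, is therefore at least that of $U_{h,p}$. By convexity, the latter is at least $z_{h,p}$. This proves (5).

A naive buyer who chooses $D$ has $Q_{h,p}=\kappa D+\delta Q_{h'}$. Subtract this from (5), and use the convexity of $(\cdot)^+$ and the nonnegativity of current payments:
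$$d_h\le\mathbb E_p\sum_D\Pr[D\mid h,p]\Big(\delta d_{h'}+\kappa\,\mathbb 1[h'\text{ inactive}]\Big).$$
Let $d^*\le1$ be the supremum of $d_h$ over active histories. Then $d^*\le\max(\delta d^*,\eta+\kappa)$, so $d^*\le\eta+\kappa$.

Finally, fix $x$, take $u>\tau(x)$, and let $h$ be the initial history. By (4), $z_h\ge x$. Lemma 2 then gives
$$\int_{v<u}M_T\,d\sigma\ge\int w\,(x-y_T(w))^+d\nu-\eta-\kappa .$$
Letting $u\downarrow\tau(x)$ proves the lemma. ∎

### 4.2 Two Equilibria

The seller can always earn $\Phi(\ell,1)$ by ignoring the sophisticated buyers. Our first construction, the *holdout equilibrium*, holds her to exactly this amount. She runs the search $\pi$, and sophisticated buyers reject everything. Within $N$ periods she posts a price that every remaining naive type accepts. Rejecting it proves that the buyer is sophisticated, and from then on the good is free. Appendix B gives the details.

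**Lemma 4.** *There is $\delta_0<1$, depending only on $F^N$, such that for $\delta\ge\delta_0$ some pure, Markovian threshold PBE has revenue $\Phi(\ell,1)$.*

The second construction, the *ladder equilibrium*, implements a credible menu. A short opening phase separates the naive buyers whose values exceed the starting price. The seller then posts $P(1),P(\delta),P(\delta^2),\dots$ and keeps the first accepted price forever.

Any other price that some buyer would accept leads to the holdout equilibrium, and credibility makes such a deviation unprofitable. The construction is Markovian because the support of the naive types records the lowest rejected price, so the deviation is visible in the belief. Appendix C gives the details.

**Lemma 5.** *Let $T$ be a menu and $\omega>0$. For all $\delta$ close enough to $1$, the commitment revenue is at least $\mathrm{Rev}(T)-\omega$. If $T$ is credible, some pure, Markovian threshold PBE also has revenue at least $\mathrm{Rev}(T)-\omega$.*

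### 4.3 Main Result

**Theorem 1.** *Fix $\mu\in(0,1)$ and distributions satisfying Assumption 1. As $\delta\to1$:*

1. *The set of PBE revenues converges to $[m,\mathrm{Eq}]$ in Hausdorff distance.*
2. *Each endpoint is the limit of the revenues of pure, Markovian threshold PBE.*
3. *The commitment revenue converges to $\mathrm{Com}$.*

*Proof.* Part 3 follows from Lemmas 2 and 5.

Every PBE earns at least $\Phi(\ell,1)\ge m-\eta$. Take any sequence of PBE with $\delta\to1$. By Lemma 3 and compactness, a subsequence of the induced menus converges to a credible menu. By Lemma 2, the limit superior of the revenues along it is at most $\mathrm{Eq}$. So for $\delta$ near $1$, all PBE revenues lie within $o(1)$ of $[m,\mathrm{Eq}]$. Lemmas 4 and 5 now give part 2.

It remains to fill in the interval. Take a ladder equilibrium with revenue $W$, and precede it by $n$ idle periods. In an idle period the seller posts $1$ and sophisticated buyers reject. Acceptance has probability zero and leads to the state $\top$ of Appendix B. Any other price starts the holdout equilibrium, beginning with the buyer's response to that price.

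This is a PBE whenever $\delta^nW\ge\Phi(\ell,1)$. Its revenue is $\delta^nW$, and these numbers come within $\kappa$ of every point of $[\Phi(\ell,1),W]$. ∎

## 5 The Value of Commitment

### 5.1 Log-Concave Distributions

The calculation of Section 3 extends to a large class. Let $\psi(v)=v\,(f^S)'(v)/f^S(v)$. This function is nonincreasing exactly when the logarithm of the sophisticated value has a log-concave density. That includes each family listed in Section 1.1.

**Theorem 2.** *In addition to Assumption 1, suppose that $f^S$ and $f^N$ are continuously differentiable, $\psi$ is nonincreasing, and $f^N/f^S$ is nondecreasing (for example, $F^N=F^S$). Then $\mathrm{Eq}=\mathrm{Com}$ for every $\mu\in(0,1)$.*

*Proof.* Let $T$ maximize Rev. By Step 1 of Appendix C.1, we may assume that for some $x_0\in[0,1]$ we have $\tau=\ell$ on $(0,x_0]$ and $\tau\ge P>\ell$ on $(x_0,1]$. Then $S_T=0$ on $(0,x_0]$, and $\liminf_{x\downarrow x_0}S_T(x)\ge0$ by (2). It suffices to show that $S_T$ is nondecreasing on $(x_0,1)$.

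Let $R(v)=v\,\sigma[v,1]$ on $[\ell,1]$, so that $R''=-\mu f^S(2+\psi)$. If $\psi(v)\le-2$, then $f^S(s)\le f^S(v)(v/s)^2$ for $s\ge v$. This gives $1-F^S(v)<vf^S(v)$, that is, $R'(v)<0$. Hence $2+\psi>0$ and $R''<0$ wherever $R'\ge0$. Also $R'(1)<0$. So $\{R'\ge0\}$ is empty or an interval $[\ell,\bar p]$ with $\bar p<1$, on which $R'$ has a continuously differentiable inverse.

The slope $\tau$ maximizes (1) among all measurable functions into $[0,1]$, monotone or not. This is because increasing rearrangement preserves the first term of the integral and weakly lowers $P$. Let
$$\Lambda(x)=\int_x^1G'(P(y))\,\frac{dy}y\ \ge0 .$$
Downward perturbations of $\tau$ give $R'(\tau(x))\ge\Lambda(x)$ for almost every $x>x_0$. Hence $\tau\le\bar p<1$, and upward perturbations give equality. Since $\tau$ is monotone, $R'(\tau)=\Lambda$ holds throughout $(x_0,1)$, and $\tau$ is continuously differentiable there.

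Differentiating, and using $G'(p)=\varepsilon pf^N(p)$,
$$\mu f^S(\tau)\,(2+\psi(\tau))\,\tau'=\varepsilon Pf^N(P)/x .$$
Substituting in (3),
$$S_T'(x)=\frac{\varepsilon P^2f^N(P)}{2+\psi(\tau)}-G(P).$$
For $\ell\le w\le P\le\tau$, the two monotonicity assumptions give
$$\frac{f^N(w)}{f^N(P)}\le\frac{f^S(w)}{f^S(P)}\le\Big(\frac wP\Big)^{\psi(\tau)} .$$
Therefore
$$G(P)\le\varepsilon f^N(P)\int_0^Pw\,(w/P)^{\psi(\tau)}dw=\frac{\varepsilon P^2f^N(P)}{2+\psi(\tau)},$$
and $S_T'\ge0$. ∎

### 5.2 Worst-Case Distributions

Without such conditions, there may be too few sophisticated buyers to pay for the delay that a high price requires. The next theorem gives the order of the resulting loss. Let $L=\ln(1/\ell)$, and let $R^*=\max_pp(1-F^S(p))$ be the monopoly revenue.

**Theorem 3.** *Under Assumption 1:*

1. *Every instance has $\mathrm{Com}\le(3+\ln(1+2/\ell))\,\mathrm{Eq}$. If $F^N=F^S$, then $\mathrm{Com}\le(6+4\sqrt L)\,\mathrm{Eq}$.*
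2. *For every small enough $\ell$, some instance has $\mathrm{Com}\ge(L/192)\,\mathrm{Eq}$. Some instance with $F^N=F^S$ and $\varepsilon=7/\sqrt L$ has $\mathrm{Com}\ge R^*\ge(\sqrt L/528)\,\mathrm{Eq}$.*
3. *For fixed $F^N$ and $F^S$, $\mathrm{Eq}\to R^*$ as $\mu\to1$.*

The proof is in Appendix D. Consider the distribution in the second instance of part 2. With a negligible naive fraction, the best equilibrium earns nearly $R^*$, by part 3. Raising the naive fraction to $7/\sqrt L$ divides this revenue by a factor of order $\sqrt L$.

### 5.3 Discussion: Refinements and the Lower Bound on Values

PPT propose selecting equilibria of the fully sophisticated game by adding naive buyers and then removing them. If the patient limit is taken first, this alone does not restrict revenue: the interval $[m,\mathrm{Eq}]$ converges to $[0,R^*]$. Even for fixed $\delta\ge\delta_0$, the holdout equilibrium exists for every $\mu$, and its revenue vanishes as $\mu\to1$.

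The holdout equilibrium is Markovian and threshold, and its prices stay in the naive support whenever that support is nonempty. For large $\mu$ it violates PPT's second property, which requires per-period revenue of at least the lowest naive value. Ladder equilibria use it as a threat, so they need not have that property either.

The proofs of Lemmas 2 and 3 do not use $\ell>0$. The holdout equilibrium does, because imitating a naive buyer must cost more than waiting $N$ periods. We do not know whether Theorem 1 holds at $\ell=0$.

## References

- Abreu, D. (1988). On the theory of infinitely repeated games with discounting. *Econometrica* 56.
- Abreu, D., and Gul, F. (2000). Bargaining and reputation. *Econometrica* 68.
- Acquisti, A., and Varian, H. (2005). Conditioning prices on purchase history. *Marketing Science* 24.
- Ausubel, L., and Deneckere, R. (1989). Reputation in bargaining and durable goods monopoly. *Econometrica* 57.
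- Baron, D., and Besanko, D. (1984). Regulation and information in a continuing relationship. *Information Economics and Policy* 1.
- Devanur, N., Peres, Y., and Sivan, B. (2019). Perfect Bayesian equilibria in repeated sales. *Games and Economic Behavior* 118.
- Hart, O., and Tirole, J. (1988). Contract renegotiation and Coasian dynamics. *Review of Economic Studies* 55.
- Immorlica, N., Lucier, B., Pountourakis, E., and Taggart, S. (2017). Repeated sales with multiple strategic buyers. *ACM EC*.
- Kleinberg, R., and Leighton, T. (2003). The value of knowing a demand curve. *IEEE FOCS*.
- Liu, Q., Mierendorff, K., Shi, X., and Zhong, W. (2019). Auctions with limited commitment. *American Economic Review* 109.
- Patel, R., Pountourakis, E., and Taggart, S. (2025). Repeated sales with heterogeneous buyer sophistication. arXiv:2510.13088.
- Schmidt, K. (1993). Commitment through incomplete information in a simple repeated bargaining game. *Journal of Economic Theory* 60.
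- Stokey, N. (1979). Intertemporal price discrimination. *Quarterly Journal of Economics* 93.

## A Proof of Lemma 1

(a) Run binary search on $[0,1]$ for $n=\lceil\log_2(1/\kappa)\rceil$ periods, then post the lower endpoint forever. Type $w$ pays at least $\delta^n(w-\kappa)^+\ge w-\eta$. No naive type pays more than $w$.

(b) Let $c_1\le f^N\le c_2$ with $c_1>0$. Call $[a,b)$ *narrow* if $b-a\le\kappa\ell c_1/c_2$. On narrow intervals, consider the policy that always posts the lower endpoint. A one-period deviation to $p=a+y$ changes revenue by
$$y\,\nu[p,b)-\kappa a\,\nu[a,p)\le\varepsilon y\,\big(c_2(b-a)-\kappa\ell c_1\big)\le0 .$$
Subintervals of narrow intervals are narrow, so this policy is optimal and $\pi(a,b)=a$.

For a general interval, let $b_0=b$ and $b_{i+1}=\pi(a,b_i)$ while $b_i>a$. Starting from $[a,b_i)$, the types in $[a,b_{i+j})$ reject the first $j$ prices. By (a),
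$$\ell(1-\delta^j)\,\nu[a,b_{i+j})\le\eta\,\nu[a,b_i).$$
Take $j=\lceil4\eta/(\ell\kappa)\rceil=O(\log(1/\kappa))$. For $\delta$ near $1$ we have $1-\delta^j\ge j\kappa/2$, so the mass halves every $j$ periods. After $O(\log(1/\kappa))$ halvings the interval is narrow. ∎

## B Proof of Lemma 4

**States.** Let $\top$ be the belief that the buyer is sophisticated with value $1$. Every zero-probability decision leads to $\top$, which is absorbing. All other beliefs are proportional to $\nu|_I+\sigma|_J$ for intervals $I=[a,b)$ and $J$. We denote them by $(I,J)$ and ignore null sets.

| State | Seller posts | Sophisticated buyer facing price $p$ |
|---|---|---|
| $\top$ | $1$ | accepts iff $v\ge p$ |
| *exposed*: $I=\emptyset$ | $0$ | accepts iff $p=0$ |
| *search*: $J=\emptyset$ | $\pi(a,b)$ | plays a threshold best response |
| *holdout*: $I,J\neq\emptyset$ | $\pi(a,b)$ | rejects |

Since $N\kappa\to0$, we can choose $\delta_0\ge1/2$ so that $\delta^{N+1}\ge1-\delta\ell$ for all $\delta\ge\delta_0$. We check one-period deviations in every state.

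**Seller's Incentives.** The price $1$ is optimal in $\top$. From any other state, sophisticated buyers in the support of the belief never pay, whatever the seller does. So $0$ is optimal in exposed states. In search and holdout states $\pi$ is optimal, with revenue $\Phi(a,b)$.

**Buyer's Incentives.** In $\top$ the buyer's decision does not affect the future. In an exposed state, a deviation yields at most $\kappa v$ and compliance yields at least $\delta v$.

In a holdout state, rejection leads to a holdout or exposed state, and is worth at least $\delta^{N+1}v$ by Lemma 1(b). Acceptance leads to a search state or to $\top$, after which all prices are at least $\ell$. It is therefore worth at most
$$\kappa v+\delta(v-\ell)=v-\delta\ell\le\delta^{N+1}v.\tag{6}$$

It remains to find a threshold best response in search states. Prices above $1$ are rejected, so fix $p\le1$. Let $U_A$ and $U_R$ be the optimal utilities from accepting and rejecting. After accepting, every later price is at least $p$. After rejecting, every later price is at most $p$ unless the state is $\top$, where there is no gain from buying.

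Suppose $U_A(v)>U_R(v)$, which forces $v>p$, and let $v'>v$. Take an optimal accepting plan $(Q_A,M_A)$ for $v$, and an optimal rejecting plan $(Q_R,M_R)$ for $v'$ with $M_R\le pQ_R$. Then
$$Q_A(v-p)\ge U_A(v)>U_R(v)\ge vQ_R-M_R\ge Q_R(v-p).$$
So $Q_A>Q_R$, and
$$U_A(v')\ge U_A(v)+(v'-v)Q_A>v'Q_R-M_R=U_R(v').$$
Thus the types that strictly prefer to accept form an upper interval. By continuity, its infimum is an optimal threshold. ∎

## C Proof of Lemma 5

Fix $C$ with $\nu\le C\sigma$.

### C.1 Perturbing the Menu

At an arbitrarily small cost in revenue, we arrange that the following holds for some $x_0\in(0,1]$ and $\zeta>0$.

**(P1)** $\tau=\ell$ on $(0,x_0]$, the function $\tau(x)-\zeta x$ is nondecreasing on $[x_0,1]$, and $\tau(1)<1$.

If the original menu is credible, we also arrange the following, where $\bar x=(1+\ell/(2C))x_0$.

**(P2)** $\mathrm{Rev}(T)>m$, and $S_T$ is bounded below by a positive constant on the possibly empty interval $[\bar x,1]$.

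*Step 1.* Replace $T$ by $T_1(x)=\max(T(x),\ell x)$. Let $[0,x']$ be the set where $T(x)\le\ell x$. The new slope is $\ell$ on $(0,x']$. On $(x',1]$ it is unchanged, and $\tau\ge P>\ell$ there. The term $G(P)$ is unchanged everywhere. For every $u$,
$$\int_0^{x'}\tau\,\sigma[\tau,u]\,dy\le T(x')\,\sigma[\ell,u]\le\ell x'\sigma[\ell,u].$$
So revenue does not fall, and neither does the slack on $(x',1]$. The new slack on $(0,x']$ is zero. In particular, credibility is preserved.

*Step 2.* For small $\beta>0$, set $\tau_2=\ell$ on $(0,\beta]$ and $\tau_2(\beta+(1-\beta)x)=\tau_1(x)$. Since $P_1\ge\ell$, we have $P_2(\beta+(1-\beta)x)\le P_1(x)$. Hence
$$S_{T_2}(\beta+(1-\beta)x)\ge\beta\ell\,\sigma[\ell,\tau_1(x)]+(1-\beta)S_{T_1}(x),$$
$$\mathrm{Rev}(T_2)-m\ge\beta\ell\mu+(1-\beta)(\mathrm{Rev}(T_1)-m).$$
Let $x_0=\beta+(1-\beta)x'$, so that $\tau_2>\ell$ on $(x_0,1]$. If $T_1$ is credible, then $\mathrm{Rev}(T_1)-m\ge S_{T_1}(1)\ge0$, and $T_2$ satisfies (P2).

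*Step 3.* For small $\xi>0$, set
$$\tau_3(x)=(1-\xi)\tau_2(x)+\xi\big(\ell+(1-\ell)(x-x_0)^+\big).$$
This satisfies (P1). Because the densities are bounded, revenue and slack change uniformly by $O(\xi)$, so (P2) is preserved for small $\xi$.

From now on, $T$ denotes this fixed perturbed menu, and $\delta$ is close to $1$.

### C.2 The Ladder and Its Revenue

Let $x_k=\delta^{k-1}$, and let $K$ be the first index with $x_K\le x_0$. For $1\le k\le K$, define prices and thresholds by
$$p_k=P(x_k),\qquad t_k=\frac{T(x_k)-T(x_{k+1})}{x_k-x_{k+1}} .$$
Also set $t_0=1$ and $p_0=p_1+r$, where $r=\sqrt\eta\ge\kappa$. Convexity and (P1) give
$$\tau(x_{k+1})\le t_k\le\tau(x_k),\qquad p_k\le t_k,\qquad 1>t_1>\dots>t_K=p_K=\ell .$$
For $k<K$ we have $p_k=\kappa t_k+\delta p_{k+1}$, so $0<p_k-p_{k+1}\le\kappa$. Also $p_0<1$.

The ladder posts $p_1,p_2,\dots$ and keeps the first accepted price. Since
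$$x_k(v-p_k)-x_{k+1}(v-p_{k+1})=(x_k-x_{k+1})(v-t_k),\tag{7}$$
a sophisticated buyer optimally accepts at the first index $j$ with $t_j\le v$. Discounted to the start of the ladder, he pays $x_jp_j=T(x_j)$. His quantity under the menu lies within $\kappa$ of $x_j$, so this payment is within $\kappa$ of $M_T(v)$.

A naive type $w\in[p_j,p_{j-1})$ also pays $x_jp_j$. Here $0\le w-p_j\le r$ and $0\le y_T(w)-x_j\le\kappa$, so his payment is within $2r$ of $w\,y_T(w)$.

Define two families of states:

- *Rung $k$* is $\big([\ell,p_{k-1}),[\ell,t_{k-1})\big)$.
- *Lock $k$* is $\big([p_k,p_{k-1}),[t_k,t_{k-1})\big)$.

Rung $K$ and lock $K$ coincide. Let $W_k$ be the ladder's continuation revenue at rung $k$. The payment estimates, together with (1), (2) and $t_{k-1}\ge\tau(x_k)$, give
$$\big|W_1-G(p_0)-(\mathrm{Rev}(T)-m)\big|\le2r,\qquad x_k\big(W_k-G(p_{k-1})\big)\ge S_T(x_k)-2r.\tag{8}$$

**Commitment.** Let the seller post $p_0$, then use $\pi$ after an acceptance and the ladder after a rejection. Accepting gives a sophisticated buyer at most $(v-p_0)^+\le\delta(v-p_1)^+$, so rejecting is optimal. Revenue is at least $\delta(\Phi(p_0,1)+W_1)$, which equals $\mathrm{Rev}(T)-o(1)$ by (8) and Lemma 1(a). This proves the first claim of Lemma 5. From here on we assume (P2).

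**Claim.** *At every rung and lock $(I,J)$, the ladder's continuation revenue is at least $\int_Iw\,d\nu$.*

*Proof.* For rung $1$, and for rungs with $x_k\ge\bar x$, this follows from (8) and (P2).

Consider a rung $k\ge2$ with $x_k<\bar x$. Every buyer present pays at least $T(x_K)=\ell x_K$. Every naive type $w$ present has $x_kw\le T(x_{k-1})\le\ell x_K+x_{k-1}-x_K$. Also $\nu(I)\le C\sigma(J)$, because $p_{k-1}\le t_{k-1}$. Hence
$$x_k\big(W_k-G(p_{k-1})\big)\ge\sigma(J)\big(\ell x_K-C(x_{k-1}-x_K)\big).$$
This is nonnegative for small $\kappa$, since $x_K\ge x_0-\kappa$ and $x_{k-1}-x_K\le\ell x_0/(2C)+2\kappa$.

At lock $k<K$, we need $p_k\sigma(J)\ge\int_I(w-p_k)\,d\nu$. For $k\ge2$ the right side is $O(\kappa^2)$, while (P1) gives
$$t_{k-1}-t_k\ge t_{k-1}-\tau(x_k)\ge\zeta\kappa x_0/2 .$$
So the left side is at least a positive constant times $\kappa$. For $k=1$ the right side is $O(r^2)$, and the left side is at least $\ell\,\sigma[\tau(1),1]>0$. ∎

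### C.3 The Opening Phase

The *opening states* are $\big([\ell,b),[\ell,1)\big)$ for $p_0<b\le1$. They include the prior. From such a state, consider price sequences $b=b_0\ge b_1\ge\dots\ge b_n=p_0$ that sophisticated buyers reject. An acceptance is followed by $\pi$, and rejection of $p_0$ is followed by the ladder. Revenue is
$$\sum_{i=1}^n\delta^{i-1}\Big(\kappa b_i\,\nu[b_i,b_{i-1})+\delta\Phi(b_i,b_{i-1})\Big)+\delta^nW_1 .$$
Let $\Psi(b)$ be the supremum over such sequences.

A sequence of length $n$ earns at most $G(b)-G(p_0)+\delta^nW_1$. The sequence of length one earns at least $G(b)-G(p_0)+W_1-\eta-\kappa$. So only lengths with $1-\delta^n\le(\eta+\kappa)/W_1$ matter, and the supremum is attained by compactness. By (8) and (P2), $W_1$ is bounded away from zero, and
$$\Psi(b)\ge G(b),\qquad\Psi(1)=\mathrm{Rev}(T)+o(1),\qquad 1-\delta^{n+1}\le r\ \text{ for every optimal sequence}.\tag{9}$$

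Optimal sequences are strictly decreasing, since a repeated price only delays revenue. Let the seller post the smallest first price of an optimal sequence. By the principle of optimality and the bound on lengths, iterating this rule traces out an optimal sequence.

### C.4 Strategies and Incentives

Modify the strategies of Appendix B in the following *special* states only.

- In an opening state, the seller uses the rule just defined. Sophisticated buyers reject every price.
- At rung $k$, the seller posts $p_k$. Sophisticated buyers accept $p_k$ iff $v\ge t_k$, and reject every other price.
- At lock $k$, the seller posts $p_k$. Sophisticated buyers accept $p_k$ iff $v\ge p_k$, and reject every other price.

These strategies are pure, Markovian and threshold. In a special state with $I=[a,b)$, there are three kinds of price.

*Prices $p\ge b$.* These are rejected and leave the state unchanged, so they only delay revenue. The buyer's utility in the state is at least $(v-b)^+$, using (9) for opening states. Accepting leads to $\top$ and yields $\kappa(v-p)\le\delta(v-b)^+$. So rejecting is optimal.

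*Regular prices.* These are $p_k$ at rung or lock $k$, and any $p\in[p_0,b)$ in an opening state. At a rung, the buyer's response is optimal by (7). At a lock, rejection leads to $\top$, so accepting iff $v\ge p_k$ is optimal.

In an opening state, accepting leads to a search state with prices at least $p_0$, and yields at most $(v-p_0)^+$. Rejecting yields at least $(1-r)(v-p_1)^+\ge(v-p_0)^+$, by (9). The seller's choice among regular prices is optimal by the definition of $\Psi$.

*All other prices $p<b$.* Acceptance leads to a search state. Rejection keeps $J$ and strictly shrinks $I$.

No special state is reachable afterwards. To see this, note that the thresholds strictly decrease. So each $J\ne[\ell,1)$ belongs to at most one special state, while $J=[\ell,1)$ requires $I\supseteq[\ell,p_0)$. In subsequent holdout states, $I$ can only shrink, and $J$ either stays fixed or disappears.

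Play therefore continues as in Appendix B. Rejection is optimal by (6). The seller earns at most $\Phi(a,b)\le\int_Iw\,d\nu$, which is no improvement, by the Claim and (9).

Hence the strategies form a PBE. Its revenue is $\Psi(1)=\mathrm{Rev}(T)+o(1)$. ∎

## D Proof of Theorem 3

Let $\rho=\mu R^*=p^*\sigma[p^*,1]$, where $p^*\ge\ell$ is a monopoly price for $F^S$. By (1), $\mathrm{Com}\le m+\rho$. Recall that $\mathrm{Eq}\ge m$.

### D.1 Parts 1 and 3

**Lemma 6.** *Suppose a menu is defined on $[0,x_1]$, with slope at most $p^*$, nonnegative slack, and $T(x_1)\ge p^*\Delta$ for some $\Delta>0$. Then*
$$\mathrm{Eq}\ge(1-x_1)\big(\rho-m\ln(1+1/\Delta)\big).$$

*Proof.* We may assume the right side is positive. For $x>x_1$, define $\tau(x)\ge p^*$ by
$$\sigma[p^*,\tau(x)]=\frac m{p^*}\ln\Big(1+\frac{x-x_1}\Delta\Big).$$
Then $T(x)\ge p^*(\Delta+x-x_1)$. By (3), $dS_T\ge(m-G(P))\,dx\ge0$, so the menu is credible. The types above $\tau(1)$ each pay $T(1)\ge p^*(1-x_1)$, and their mass is at least $(\rho-m\ln(1+1/\Delta))/p^*$. ∎

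**General distributions.** Take $\tau=\ell$ on $(0,x_1]$ and $\Delta=\ell x_1$. With $x_1=1/2$, Lemma 6 gives $\rho\le2\,\mathrm{Eq}+m\ln(1+2/\ell)$, which is the first bound of part 1.

As $\mu\to1$ we have $m\to0$ and $\rho\to R^*$. So $\liminf\mathrm{Eq}\ge(1-x_1)R^*$ for every $x_1>0$. Since $\mathrm{Eq}\le m+\rho$, part 3 follows.

**Equal distributions.** Let $F^N=F^S$. If $p^*=\ell$, the menu $\ell x$ is credible and earns $m+\rho$. If $\rho\le(2+\sqrt L)m$, the bound follows from $\mathrm{Eq}\ge m$. Assume neither holds. Since $m\ge\varepsilon R^*$,
$$k:=\frac\mu{2\varepsilon}\ge\frac\rho{2m}\ge\max\Big(1,\frac{\sqrt L}2\Big).$$

Let $q$ maximize $G(v)^k/v^2$ on $[\ell,p^*]$. For $v\in[\ell,q]$, set
$$M(v)=\frac q4\Big(\frac{G(v)}{G(q)}\Big)^k,\qquad X(v)=\int_\ell^v\frac{dM(s)}s .$$
By the choice of $q$, we have $M(v)\le v^2/(4q)$ and $G(q)\ge\ell^{2/k}G(p^*)$. Integrating by parts,
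$$X(q)=\frac{M(q)}q+\int_\ell^q\frac{M(s)}{s^2}\,ds\le\frac12 .$$

Let $\tau$ be the inverse of $X$ on $(0,X(q)]$, so that $T(X(v))=M(v)$. We have $d\sigma=2k\,dG/v$ and $G\,dX=kM\,dG/v$. Using (3) and $P\le\tau$,
$$dS_T\ge M\,d\sigma-G\,dX=kM\,dG/v\ge0 .$$
Integrating,
$$S_T(X(q))\ge\frac kq\int_\ell^qM\,dG=\frac{k\,G(q)}{4(k+1)}\ge\Delta\,G(p^*),\qquad\text{where }\Delta=\ell^{2/k}/8 .$$

Now set $\tau=p^*$ on the next interval of length $\Delta$. There the slack falls at rate at most $G(p^*)$, so it stays nonnegative. Lemma 6 applies with $x_1=X(q)+\Delta\le5/8$ and
$$\ln(1+1/\Delta)\le\ln9+2L/k\le\ln9+4\sqrt L .$$
Hence $m+\rho\le(1+\tfrac83+\ln9+4\sqrt L)\,\mathrm{Eq}\le(6+4\sqrt L)\,\mathrm{Eq}$.

### D.2 Part 2

**Lemma 7.** *Write $\sigma=\sigma_1+\sigma_2$ as a sum of measures, let $T$ be credible, and let $a,z_0>0$. Suppose that whenever $T(x)\ge z_0$,*
$$\int_0^x\Big(G(T(y))-\tau(y)\,\sigma_1[\tau(y),1]\Big)dy\ge a\,T(x).\tag{10}$$
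*Then $T(1)\le z_0\exp(\sigma_2[\ell,1]/a)$.*

*Proof.* Let $A(z)=\int_{M_T\le z}M_T\,d\sigma_2$. Types below $\tau(x)$ pay at most $T(x)$. So credibility and $P\ge T$ imply that $A(T(x))$ is at least the left side of (10). Thus $A(z)\ge az$ on $[z_0,T(1)]$. By Fubini's theorem,
$$\sigma_2[\ell,1]\ge\int_0^\infty\frac{A(z)}{z^2}\,dz\ge a\ln\frac{T(1)}{z_0}.\qquad∎$$

In both instances below, $T$ is an arbitrary credible menu and $\ell$ is small.

**A correlated instance.** Let $F^S$ be uniform, $f^N(v)\propto v^{-3}$, and $\mu=\ell L/16$. Then $m=2\varepsilon\ell/(1+\ell)\in[\ell/2,2\ell]$ and $G(2\ell)\ge m/2$.

Take $\sigma_1=0$. Since $\tau\le1$, for $z=T(x)\ge4\ell$ the left side of (10) is at least
$$\int_0^zG(s)\,ds\ge\frac m2(z-2\ell)\ge\frac{\ell z}8 .$$
Lemma 7 gives $T(1)\le4\ell e^{L/2}=4\sqrt\ell$. Hence $\mathrm{Eq}\le m+4\mu\sqrt\ell\le3\ell$.

Committing to the price $1/2$ earns at least $\mu/4=\ell L/64$. So $\mathrm{Com}\ge(L/192)\,\mathrm{Eq}$.

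**An independent instance.** Let $\gamma=1/\sqrt L$, $\varepsilon=7\gamma$, and $B=e^{1/\gamma}=\ell^{-\gamma}$. Give both types the density
$$f(v)=c\Big(v^{\gamma-2}+\frac{\mathbb 1[v\ge1/2]}{12\gamma}\Big),$$
where $c$ normalizes. Let $\sigma_1$ and $\sigma_2$ be the parts of $\sigma$ coming from the two terms. For $s\in[0,1]$,
$$s\,\sigma_1[s,1]\le2cs^\gamma,\qquad G(s)\ge7c\,(s^\gamma-1/B),\qquad\sigma_2[\ell,1]\le\frac c{24\gamma}.$$

Where $T>0$, bound the concave function $s^\gamma$ by its tangent at $s=BT$:
$$\tau^\gamma\le(BT)^\gamma+\gamma(BT)^{\gamma-1}\tau=e\,T^\gamma+\frac eB\,\gamma T^{\gamma-1}\tau .$$
Where $T=0$, also $\tau=0$. Hence $\int_0^x\tau^\gamma\,dy\le e\int_0^xT^\gamma\,dy+e/B$.

Since $7-2e>1$ and $7+2e<13$, the left side of (10) is at least $c\int_0^xT^\gamma dy-13c/B$. Now let $z=T(x)\ge156/B$. Then $z^\gamma\ge1/e$, and $\tau\le1$ gives
$$\int_0^xT^\gamma dy\ge\frac{z^{1+\gamma}}{1+\gamma}\ge\frac z6 .$$
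So (10) holds with $a=c/12$ and $z_0=156/B$. Lemma 7 gives $T(1)\le156\,B^{-1/2}$.

We can now bound the revenue of $T$. Naive buyers contribute at most $m\le8c$. The part $\sigma_1$ contributes at most $2c$. The part $\sigma_2$ contributes at most $156\,B^{-1/2}c/(24\gamma)$, which is at most $c$ for small $\ell$. Hence $\mathrm{Eq}\le11c$.

The price $1/2$ shows that $R^*\ge c/(48\gamma)$, and committing to the monopoly price earns $R^*$. So $\mathrm{Com}\ge R^*\ge(\sqrt L/528)\,\mathrm{Eq}$. ∎
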